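# POLYNOMIAL REGRET AGAINST TRANSFORMATIONS OF EVERY DEGREE IN ONLINE SUBMODULAR MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Φ-regret compares an online learner with transformed versions of its own decisions. For Online Submodular Maximization (OSM) over $n$ items, polynomial bounds are known against monotone, cardinality-preserving transformations of degree at most two. We remove the restriction on the degree. For every fixed $\delta>0$, a polynomial-time algorithm keeps its $(1-1/e-\delta)$-regret below $\mathrm{poly}(n)$ against all these transformations at once and at every horizon, although there can be doubly exponentially many of them. The governing parameter is the *expansion* $L$ of a transformation, which measures how much it can enlarge a union of actions. Our algorithm has regret $n^{O(\log 2L)}$ against all transformations of expansion $L$, and we prove a matching lower bound. Polynomial rates are therefore possible exactly when $L$ is bounded.

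## 1 INTRODUCTION

Caching, recommendation, and facility location all require repeatedly choosing a few items whose benefits overlap. OSM models this as follows. At round $t$, the learner selects $S_t\subseteq[n]$ with $|S_t|\le k$. It then observes a monotone submodular function $f_t$ and earns $f_t(S_t)$. For a class $\Phi$ of maps from feasible sets to feasible sets, its $(\alpha,\Phi)$-regret is

$$\mathcal R^\Phi_\alpha:=\alpha\max_{\phi\in\Phi}\sum_{t=1}^T f_t(\phi(S_t))-\sum_{t=1}^T f_t(S_t).\tag{1}$$

Anonymous (2026) initiated the study of (1) in OSM. That work treats classes $\Phi_1\subseteq\Phi_2$ of monotone affine and quadratic maps, which include permutations and trades of one fixed item for another. It asks whether higher degrees can be handled. The question matters because simple deviations can have very high degree. Two examples are

i) adding a missing item $b$ and making room by dropping the lowest-ranked selected item, under a ranking chosen in hindsight; and

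ii) trading $a$ for $b$ only when the selected set satisfies some condition, with an arbitrary condition chosen in hindsight.

The first belongs to $\Phi_n$, the top of the degree hierarchy, and the second need not even be monotone. Methods that learn the coefficients of a transformation pay $n^{O(\ell)}$ for degree $\ell$, so they give no polynomial bound for these classes.

We show that the entire hierarchy is tractable. Say that $\phi$ has *expansion at most $L$* if, for every pool of $k+r$ items, the images of the $k$-subsets of the pool together use at most $k+Lr$ items. Let $\mathcal E_L$ be the class of such maps. Then $\Phi_n\subseteq\mathcal E_1$, example (ii) lies in $\mathcal E_2$, and $\mathcal E_n$ contains every map. We prove the following.

- **Upper bound (Theorem 5.4).** With $n+1$ value queries and polynomial time per round, the expected $(1-1/e-\delta,\mathcal E_L)$-regret is at most $n^{O(\log(L/\delta)/\delta)}$, for all $k$ and $T$.
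- **Lower bound (Theorem 6.1).** For every constant $\alpha>0$ and all $L\le n$ above a constant, any learner can be forced to incur $(\alpha,\mathcal E_L)$-regret $n^{\Omega(\log L)}$, even with linear rewards.

## 2 Related Work and Techniques

**Φ-Regret beyond Low Degree.** The reduction of Gordon et al. (2008) learns a transformation and plays its fixed point. Extensions of it give polynomial rates for linear maps (Daskalakis et al., 2025) and for classes of polynomial dimension (Zhang et al., 2025). Efficient algorithms are also known for proximal maps (Cai et al., 2025) and for kernel classes (Farina & Perdomo, 2026).

For arbitrary maps, Dagan et al. (2024) and Peng & Rubinstein (2024) reach average regret $\eta$ in a number of rounds exponential in $1/\eta$. Polynomial rates against arbitrary maps are impossible in high dimension (Daskalakis et al., 2024; Anagnostides et al., 2026). Our lower bound uses the tree-structured adversaries and random codes of this line of work. Its new element is a deviation whose expansion is controlled.

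The algorithms above bound exact regret ($\alpha=1$) on linear rewards, and Anonymous (2026) reduces OSM to such a bound. Corollary 6.2 shows that this route cannot give polynomial rates for $\mathcal E_2$. Our algorithm instead uses the multiplicative slack $\delta$.

**Online Submodular Maximization.** Sublinear static regret is achievable at ratio $1-1/e$ (Streeter & Golovin, 2008). No larger constant is achievable with polynomially many value queries, even offline (Nemhauser & Wolsey, 1978). The closest work to ours is Anonymous (2026), which obtains $\mathrm{poly}(n)\sqrt T$ regret against $\Phi_2$ at ratio $(1-e^{-k}k^k/k!)(1-1/e)$. Like that work, we use the non-oblivious gradient of Zhang et al. (2022), which goes back to Filmus & Ward (2014). We apply it to a sampling-with-replacement relaxation, as in Wan et al. (2023), and round by correlated sampling (Kleinberg & Tardos, 2002).

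**Techniques.** From Dagan et al. (2024) and Peng & Rubinstein (2024) we take the idea of mixing increasingly fast learners, each of which competes with deviations from its predecessor. Our mixture has $\Theta(\log n)$ learners for fixed $\delta$. To obtain a polynomial bound, each may therefore be only a *constant* factor faster than the last. Standard tracking bounds lose a factor $\log n$ per switch (Herbster & Warmuth, 1998), which would compound to $n^{\Theta(\log\log n)}$.

Our main contribution is a learner that avoids this loss. It keeps its actions inside a hierarchy of pools, where larger pools change more slowly. A map of bounded expansion sends such a hierarchy to a comparable one. A second copy of the learner, faster by a factor independent of $n$, can then track the image. The design borrows working sets from Denning (1968), rent charging from Young (2002), and products of slow and fast weights from Zheng et al. (2019).

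## 3 Preliminaries and Background

**Notation.** Let $n\ge2$, $1\le k\le n$, and $\gamma=1-1/e$. For a vector $g\in\mathbb R^n$ we write $g(i)$ for a coordinate and $g(S)=\sum_{i\in S}g(i)$. All norms are $\ell_1$ norms, $\triangle$ denotes symmetric difference, and $x_+=\max\{x,0\}$.

### 3.1 Online Submodular Maximization

The feasible sets are $\mathcal X=\{S\subseteq[n]:|S|\le k\}$. Each $f_t:2^{[n]}\to[0,1]$ is monotone and submodular, has $f_t(\emptyset)=0$, and is available through a value oracle after the learner acts. An *oblivious* adversary fixes the sequence in advance. An *adaptive* adversary may choose $f_t$ using the earlier rounds. Running times count arithmetic operations and draws of random numbers.

### 3.2 Relaxation and Auxiliary Gradient

For $y\ge0$ with $\|y\|\le k$, let $R_m(y)$ be the set of items obtained in $m$ independent draws. Each draw returns item $i$ with probability $y(i)/k$ and returns nothing with the remaining probability. Define $H_f(y)=\mathbb E f(R_k(y))$.

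**Lemma 3.1.** *Draw $\zeta\in[0,1]$ with density $e^{\zeta-1}/\gamma$, draw $R\sim R_{k-1}(\zeta y)$, and set $g(i)=f(R\cup\{i\})-f(R)\in[0,1]$. Then*

$$f(O)\le f(R)+g(O)\quad\text{for all }O\subseteq[n],\qquad \mathbb E\big[f(R)+\langle g,y\rangle\big]\le H_f(y)/\gamma .$$

Appendix A.1 contains the proof. The first inequality holds for every outcome of the sampling, so it applies to comparators chosen in hindsight.

## 4 Transformations of Unbounded Degree

### 4.1 The Degree Hierarchy

The definition of $\Phi_\ell$ in Anonymous (2026) makes sense for every $\ell\le n$. A member is a monotone map $\phi:2^{[n]}\to2^{[n]}$ whose coordinates are multilinear polynomials of degree at most $\ell$, and which satisfies

$$|\phi(S)|=|\phi(\emptyset)|+\rho|S|,\qquad |\phi(\emptyset)|+\rho k\le k$$

for some $\rho\in[0,1]$. Integrality forces $\rho\in\{0,1\}$. Hence $\Phi_n$ consists of the feasible constant maps and *all* monotone maps with $|\phi(S)|=|S|$. It includes every composition of permutations and trades.

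For $k<n$, this class induces at least $2^{\binom nk}$ distinct maps on $\mathcal X$. To see this, send $S$ to $\{1,\dots,|S|\}$ when $|S|\ne k$, and send each $k$-set to either $[k]$ or $[k-1]\cup\{k+1\}$. Every such map is monotone.

### 4.2 Expansion

For $\phi:\mathcal X\to\mathcal X$ and $|U|\ge k$, let $\phi[U]$ be the union of $\phi(S)$ over all $k$-subsets $S$ of $U$. For an integer $L\in[n]$, define

$$\mathcal E_L:=\big\{\phi:\mathcal X\to\mathcal X\ \big|\ |\phi[U]|\le k+L(|U|-k)\text{ whenever }|U|\ge k\big\}.$$

**Monotone Lipschitz Transformations.** Suppose that $\phi$ extends to a monotone map on $2^{[n]}$ for which adding one input item adds at most $L$ output items. Then $\phi[U]\subseteq\phi(U)$. Growing $U$ from one of its $k$-subsets gives $|\phi(U)|\le k+L(|U|-k)$, so $\phi\in\mathcal E_L$. In particular,

$$\Phi_1\subseteq\Phi_2\subseteq\dots\subseteq\Phi_n\subseteq\mathcal E_1 .$$

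**Trades under Arbitrary Conditions.** Suppose that $\phi(S)\subseteq S\cup\{b\}$ for a fixed item $b$. Then $|\phi[U]|\le|U|+1$, and $|\phi[U]|\le k$ when $|U|=k$. Thus $\phi\in\mathcal E_2$, however it decides when to insert $b$ and what to drop.

**Arbitrary Transformations.** Every map lies in $\mathcal E_n$, so regret against $\mathcal E_n$ is full swap regret.

## 5 Efficient Algorithms for Transformations of Bounded Expansion

Fix $\delta\in(0,1/2]$ and $L\in[n]$, and set

$$\varepsilon=\delta/20,\qquad q=\max\{L,\lceil1/\varepsilon\rceil\}\ge40,\qquad J=1+\lceil\log_qn\rceil .$$

Sums over $j$ run from $0$ to $J-1$ unless stated otherwise. Section 5.1 describes the fractional learner, Section 5.2 rounds it, and Section 5.3 combines several copies.

### 5.1 Cascades of Leaky Buckets

A *cascade of scale* $c\ge2q^2$ gives each item $J$ buckets, initially empty. Bucket $j$ has capacity $c_j=cq^{2j}$ and leak rate $a_j=q^{-j}$. The total capacity is $B=n\sum_jc_j$. Let $w_j(i)\in[0,1]$ be the filled fraction of bucket $j$ of item $i$, and define

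$$z_j(i)=\prod_{l=j}^{J-1}w_l(i),\qquad z_J(i)=1,\qquad \Lambda=\sum_ja_j\|z_j\| .$$

The fractional action is $y=z_0$, and the vectors $z_0\le z_1\le\cdots$ are its fractional pools. The *load* $\Lambda$ charges all of them to the budget $k$, at geometrically decreasing prices.

> **Algorithm 1: Cascade Update**
>
> **Input:** a vector $g_t\in[0,1]^n$.
>
> 1. *Pour.* For each item $i$, pour $g_t(i)$ units into bucket $0$. Overflow from bucket $j$ enters bucket $j+1$. Overflow from the last bucket is discarded.
> 2. *Drain.* If $\Lambda\le k$, set $\lambda_t=0$. Otherwise let all buckets leak, each at its rate $a_j$ until it is empty, for a time $\lambda_t$ after which $(1-1/q)k\le\Lambda\le k$. Leaked content is discarded.

Write $z_{t,j}$ and $y_t=z_{t,0}$ for the values before update $t$. The load at these times is at most $k$, so $\|y_t\|\le k$. Let

$$G=\sum_t\langle g_t,y_t\rangle,\qquad V_j=\sum_t\|z_{t+1,j}-z_{t,j}\|.$$

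**Lemma 5.1.** *For every input sequence, the following hold.*

*(a) $\sum_jc_jV_j\le5q(G+B)$.*

*(b) Let $O_t$ and $U_{t,j}\supseteq O_t$ be arbitrary subsets of $[n]$. Let $N_j=\sum_t|U_{t,j}\setminus U_{t-1,j}|$, with $U_{0,j}=\emptyset$. Then*

$$\sum_tg_t(O_t)\le\Big(1+\frac{10}q\Big)(G+B)+\sum_t\lambda_t\Big(\sum_ja_j|U_{t,j}|-\Big(1+\frac7q\Big)k\Big)+2\sum_jc_jN_j .$$

We prove this in Appendix B. Part (a) bounds the movement of the learner's pools by its reward. Part (b) bounds a comparator's reward by the movement of *its* pools, measured with the same weights. Neither part loses a factor depending on $n$ or $J$.

### 5.2 Rounding and Transfer

A *ticket* is a uniformly random pair $(i,\theta)\in[n]\times(0,1]$. A vector $z$ *accepts* it if $\theta\le z(i)$. Draw $k$ lists, each of $\lceil qn/k\rceil$ independent tickets.

To round $y$, take the item of the first accepted ticket in each list that has one. Then add the smallest unused items until the set has size exactly $k$, and call the result $\Xi(y)$. Let $\Gamma(z)$ consist of $[k]$ together with the items of all tickets accepted by $z$.

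**Lemma 5.2.** *Let $y,y',z,z'\in[0,1]^n$ with $\|y\|,\|y'\|\le k$.*

*(a) $\mathbb Ef(\Xi(y))\ge(1-\varepsilon)H_f(y)$.*

*(b) If $y\le z$, then $\Xi(y)\subseteq\Gamma(z)$. Moreover, $\mathbb E|\Gamma(z)|\le k+2q\|z\|$.*

*(c) $\mathbb E|\Xi(y)\triangle\Xi(y')|\le8q\|y-y'\|$ and $\mathbb E|\Gamma(z)\triangle\Gamma(z')|\le8q\|z-z'\|$.*

See Appendix A.2 for the proof. The next lemma, proved in Appendix C.2, says that a faster cascade competes with every transformation of the rounded actions of a slower one.

**Lemma 5.3 (Transfer).** *Run two cascades, of scales $c$ and $c'=c/q^{14}\ge2q^2$, on arbitrary fixed inputs $(g_t)$ and $(g_t')$. Mark the quantities of the second with primes. If the same tickets are used in all rounds, then*

$$\mathbb E\max_{\phi\in\mathcal E_L}\sum_tg'_t\big(\phi(\Xi(y_t))\big)\le(1+10\varepsilon)G'+\varepsilon G+B .$$

The maximum is inside the expectation, and the size of $\mathcal E_L$ plays no role.

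### 5.3 Polynomial Φ-Regret for Online Submodular Maximization

> **Algorithm 2: Φ-Regret Minimization for Bounded Expansion**
>
> Set $d=\lceil\log_{1+\varepsilon}(n+1)\rceil$. For $h=0,\dots,d$, create cascade $h$ with scale $2q^{2+14(d-h)}$, and denote its action by $y^h_t$. Let $\pi$ be the distribution on $\{0,\dots,d\}$ with $\pi_h\propto(1+\varepsilon)^{-h}$. Draw the tickets.
>
> **for** $t=1,2,\dots$ **do**
>
> 1. Draw $h_t\sim\pi$, play $S_t=\Xi(y_t^{h_t})$, and observe $f_t$.
> 2. If $h_t<d$, sample $(R_t,g_t)$ as in Lemma 3.1 for $f_t$ at the point $y_t^{h_t+1}$, using fresh randomness. Update cascade $h_t+1$ with $g_t$.
> 3. Give every other cascade the zero vector, which leaves it unchanged.

**Theorem 5.4.** *Let $\alpha=1-1/e-\delta$. Algorithm 2 uses at most $n+1$ value queries and $\mathrm{poly}(n,1/\delta)$ time per round. There is a number $\Delta=n^{O(\log(L/\delta)/\delta)}$ such that the following hold for all $k$ and $T$.*

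*(a) Against an oblivious adversary, $\mathbb E\,\mathcal R_\alpha^{\mathcal E_L}\le\Delta$.*

*(b) Suppose that the algorithm also queries $f_t([n])$, and restarts whenever the sum of these values since the last restart reaches $n\Delta/\varepsilon$. Then, against an oblivious adversary and for every $p\in(0,1)$, with probability at least $1-p$,*

$$\mathcal R_\alpha^{\mathcal E_L}\le O\big(n\Delta\delta^{-2}\log(2/p)\big).$$

*(c) Suppose instead that the tickets are redrawn in every round. Then, against an adaptive adversary, every fixed $\phi\in\mathcal E_L$ satisfies $\mathbb E\sum_t\big(\alpha f_t(\phi(S_t))-f_t(S_t)\big)\le\Delta$.*

The proof appears in Appendix C.3. Taking $L=1$ gives regret $n^{O(\log(1/\delta)/\delta)}$ against $\Phi_\ell$ for all degrees $\ell$ simultaneously.

Part (c) also yields equilibria. Consider a game in which each player's utility is a normalized, $[0,1]$-valued, monotone submodular function of her own set, and let all players run this variant for $\lceil\Delta/\eta\rceil$ rounds. Under the law of the profile at a uniformly random round, each player earns at least $\alpha$ times the value of any deviation in $\mathcal E_L$, minus $\eta$.

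## 6 Lower Bound: Bounded Expansion Is Necessary

**Theorem 6.1.** *For every $\alpha\in(0,1]$ there is $\kappa>0$ with the following property. Let $n$ be sufficiently large, $k=\lfloor n^{1/3}\rfloor^2$, $218\le L\le n$, and $T\le n^{\kappa\log L}$. For every learner there is a fixed sequence of linear rewards on which*

$$\mathbb E\,\mathcal R^{\mathcal E_L}_\alpha\ge T/n^{1/10}.$$

Appendix D gives the construction, which makes no computational assumption. Fix any $\alpha\in(0,1-1/e)$. By Theorems 5.4 and 6.1, the minimax regret, in the worst case over $k$ and $T$, is $n^{\Theta(\log L)}$ once $L$ exceeds a constant depending on $\alpha$. Moreover, average regret $\eta$ against $\mathcal E_{L(n)}$ is attainable in $\mathrm{poly}(n,1/\eta)$ rounds if and only if $L(n)$ is bounded.

The theorem also shows that exact regret on linear surrogates is too much to ask for.

**Corollary 6.2.** *Take $\alpha=1$ and $n,k,\kappa$ as in Theorem 6.1. For every $T\le n^{\kappa\log n}$, every learner has $\mathbb E\,\mathcal R_1^{\mathcal E_2}\ge T/n^3$ on some sequence of linear rewards.*

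## 7 Conclusions

High degree is no obstacle to Φ-regret minimization in OSM. At any fixed ratio below $1-1/e$, one efficient algorithm has polynomial regret against the whole monotone hierarchy, and against all maps of bounded expansion. Its exponent has the optimal order in the expansion, all the way to full swap regret.

**Limitations and Future Directions.** The exponent is large and grows as $\delta\to0$. We do not know whether a polynomial rate is possible at exactly $1-1/e$. Our lower bounds concern $\mathcal E_L$ and do not apply to $\Phi_n$. Against adaptive adversaries, we bound the expected regret to each fixed map, but not the expected maximum over maps. Matroid constraints and bandit feedback are not treated here.

## A Relaxation and Rounding

### A.1 Proof of Lemma 3.1

Monotonicity and submodularity give $f(O)\le f(R\cup O)\le f(R)+g(O)$.

For $x\ge0$ with $x\|y\|\le k$, put $\psi(x)=H_f(xy)$ and let $R^x\sim R_{k-1}(xy)$. Differentiating the law of each of the $k$ draws in turn gives

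$$\psi'(x)=\sum_iy(i)\,\mathbb E\big[f(R^x\cup\{i\})-f(R^x)\big].$$

The sets $R^x$ can be coupled to increase with $x$. Hence $\psi$ is nondecreasing and concave, with $\psi(0)=0$. Also $\mathbb Ef(R^x)\le\psi(x)$, since an extra draw cannot decrease $f$. Therefore

$$\gamma\,\mathbb E\big[f(R)+\langle g,y\rangle\big]\le\int_0^1e^{x-1}\big(\psi(x)+\psi'(x)\big)\,dx=\psi(1).\qquad\square$$

### A.2 Proof of Lemma 5.2

(a) The case $y=0$ is trivial. Otherwise, the lists choose independently, and each chooses item $i$ with probability $xy(i)/k$, where

$$x=\frac k{\|y\|}\Big(1-\big(1-\|y\|/n\big)^{\lceil qn/k\rceil}\Big)\ge\frac k{\|y\|}\big(1-e^{-q\|y\|/k}\big)\ge1-e^{-q}\ge1-\varepsilon .$$

The second inequality uses concavity of $u\mapsto1-e^{-qu}$ on $[0,1]$. Padding cannot decrease $f$. With $\psi$ as above, $\mathbb Ef(\Xi(y))\ge\psi(x)\ge\psi(1-\varepsilon)\ge(1-\varepsilon)\psi(1)$.

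(b) Padding uses only items of $[k]$, and $z$ accepts every ticket that $y$ accepts. There are at most $2qn$ tickets, and $z$ accepts each with probability $\|z\|/n$.

(c) The expected number of tickets accepted by exactly one of $z,z'$ is at most $2q\|z-z'\|$. This proves the claim for $\Gamma$. Changing the status of one ticket removes at most one item from the unpadded set and inserts at most one. Each removal or insertion changes the padded set by at most one exchange. Thus each such ticket contributes at most $4$ to $|\Xi(y)\triangle\Xi(y')|$. □

## B Analysis of the Cascade

We prove Lemma 5.1. View all pours and drains as one continuous, piecewise smooth path. Every coordinate of $z_j$ is nondecreasing during pours and nonincreasing during drains. Let $V_j^+$ and $V_j^-$ be the total increase and decrease of $z_j$, summed over items. The buckets start empty, so

$$V_j\le V_j^++V_j^-,\qquad V_j^+\le V_j^-+n .$$

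Let $\sigma$ be the total overflow from the last buckets. Let $P$ be the integral of $\Lambda$ over all drain time. Since $\Lambda\ge(1-1/q)k$ throughout every drain,

$$P\ge(1-1/q)\,k\sum_t\lambda_t.\tag{2}$$

**Movement.** During a drain, $w_l(i)$ decreases at rate at most $a_l/c_l$. For $l\ge j$, the partial derivative of $z_j(i)$ with respect to $w_l(i)$ is at most $z_{l+1}(i)$. Hence $\sum_jc_j\|z_j\|$ decreases at rate at most

$$\sum_{l=0}^{J-1}a_l\|z_{l+1}\|\sum_{j\le l}\frac{c_j}{c_l}\le\frac q{1-q^{-2}}\big(\Lambda+q^{-J}n\big)\le2q\Lambda .$$

The last step uses $q^{-J}n\le1/q\le\Lambda/(q-1)$. Integrating gives

$$\sum_jc_jV_j^-\le2qP,\qquad\sum_jc_jV_j^+\le2qP+B.\tag{3}$$

**Reward.** We estimate the path integral $I=\sum_{i,j}c_j\int z_j(i)\,dw_j(i)$ in two ways.

During a drain, with time parameter $s$, we have $c_jz_j(i)\,dw_j(i)=-a_jz_j(i)\,ds$. This includes empty buckets, for which both sides vanish. The drains therefore contribute $-P$ to $I$.

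During a pour, an amount $du$ given to item $i$ enters its first non-full bucket $j$. The earlier buckets are full, so $z_j(i)=z_0(i)$ and the contribution is $z_0(i)\,du$. If all buckets are full, then $z_0(i)=1$ and $du$ counts towards $\sigma$ instead. Since $g_t(i)\le1$, the integral of $z_0(i)\,du$ over pour $t$ exceeds $g_t(i)y_t(i)$ by at most the increase of $z_0(i)$ during that pour. Thus

$$I\le G+V_0^+-\sigma-P .$$

On the other hand, $z_j\,dw_j=\frac12z_{j+1}\,d(w_j^2)$ in each coordinate. Integrate by parts. The boundary terms are nonnegative because the buckets start empty, and $z_J$ is constant. Therefore

$$I\ge-\sum_{j=0}^{J-2}\frac{c_j}2V^+_{j+1}=-\frac1{2q^2}\sum_{j=1}^{J-1}c_jV_j^+ .$$

Since $c_0\ge2q^2$, the two estimates give $P+\sigma\le G+\frac1{2q^2}\sum_jc_jV_j^+$. By (3),

$$(1-1/q)P+\sigma\le G+B.\tag{4}$$

Part (a) follows from (3) and (4), since $\sum_jc_jV_j\le4qP+B\le5q(G+B)$.

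**Comparator.** Define $\bar U_{t,j}=\bigcap_{l=j}^{J-1}U_{t,l}$ and $\bar U_{t,J}=[n]$. These sets contain $O_t$ and increase with $j$. Let $\bar N_j$ be the total number of times an item enters $\bar U_{t,j}$ as $t$ increases. Then $\bar N_j\le\sum_{l\ge j}N_l$, so $\sum_jc_j\bar N_j\le2\sum_jc_jN_j$.

Let $o_{t,j}(i)\ge0$ be the amount arriving at bucket $j$ of item $i$ in round $t$. Thus $o_{t,0}=g_t$, and $o_{t,J}$ is the discarded overflow. Conservation gives

$$o_{t,j}(i)\le o_{t,j+1}(i)+a_j\lambda_t+c_j\big(w_{t+1,j}(i)-w_{t,j}(i)\big).$$

Sum over all $t$ and all $i\in\bar U_{t,j}$. On each maximal interval of rounds during which $i$ stays in this set, the last term telescopes to at most $c_j$. Using $\bar U_{t,j}\subseteq\bar U_{t,j+1}$, we obtain

$$\sum_to_{t,j}(\bar U_{t,j})\le\sum_to_{t,j+1}(\bar U_{t,j+1})+a_j\sum_t\lambda_t|U_{t,j}|+c_j\bar N_j .$$

Chaining these inequalities over $j$ yields

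$$\sum_tg_t(O_t)\le\sigma+\sum_t\lambda_t\sum_ja_j|U_{t,j}|+2\sum_jc_jN_j .$$

Finally, (2), (4), and $q\ge40$ give

$$\sigma+\Big(1+\frac7q\Big)k\sum_t\lambda_t\le\frac{1+7/q}{(1-1/q)^2}(G+B)\le\Big(1+\frac{10}q\Big)(G+B).$$

The last two displays prove part (b). □

## C Transfer and the Regret Bound

### C.1 Images of Slowly Changing Pools

A map in $\mathcal E_L$ may send nearby sets to distant sets. Its outputs can nevertheless be covered by pools that change slowly.

**Lemma C.1.** *Let $\phi\in\mathcal E_L$, and let $Z_1,\dots,Z_T$ be sets of size at least $k$. There are sets $U_t\supseteq\phi[Z_t]$ such that $|U_t|\le2q|Z_t|$ always, $|U_t|\le(1+1/q)k$ whenever $|Z_t|=k$, and, with $U_0=\emptyset$,*

$$\sum_t|U_t\setminus U_{t-1}|\le n+2q^3\sum_{t<T}|Z_{t+1}\triangle Z_t| .$$

*Proof.* Partition time greedily into epochs. Extend the current epoch for as long as the union $W$ of its sets is at most $1+q^{-2}$ times as large as their intersection. Set $U_t=\phi[W]$ throughout the epoch.

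Since $L\le q$, we have $|U_t|\le k+q(|W|-k)\le q|W|$. Together with $|W|\le(1+q^{-2})|Z_t|$, this gives both size bounds.

Consider an epoch other than the last, and append the next set to it. Its new union $W'$ and intersection $Y'$ satisfy $|W'|>(1+q^{-2})|Y'|$. Hence $|W'\setminus Y'|\ge|W|/(2q^2)$. Each item of $W'\setminus Y'$ belongs to $Z_{t+1}\triangle Z_t$ for some $t$ in the epoch, so

$$|\phi[W]|\le q|W|\le2q^3\sum_{t\text{ in the epoch}}|Z_{t+1}\triangle Z_t| .$$

Items enter $U_t$ only at the start of an epoch, and the last epoch contributes at most $n$. □

### C.2 Proof of Lemma 5.3

Set $Z_{t,j}=\Xi(y_t)$ for $j\le2$, and $Z_{t,j}=\Gamma(z_{t,j-3})$ for $3\le j<J$. By Lemma 5.2(b), all these sets contain the $k$-set $\Xi(y_t)$.

Fix the tickets and $\phi\in\mathcal E_L$. For each $j$, apply Lemma C.1 to $(Z_{t,j})_t$. The resulting sets $U_{t,j}$ contain $O_t=\phi(\Xi(y_t))$. We apply Lemma 5.1(b) to the second cascade with these sets, and bound its last two terms by quantities that do not depend on $\phi$.

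**Sizes.** Lemma C.1 gives

$$\sum_ja_j|U_{t,j}|\le K_t:=\frac{q+1}{q-1}k+2q\sum_{j\ge3}a_j|Z_{t,j}| .$$

The first cascade has load at most $k$. By Lemma 5.2(b),

$$\mathbb EK_t\le\frac{q+1}{q-1}k+\frac2{q^2}\Big(\frac{qk}{q-1}+2qk\Big)\le\Big(1+\frac7q\Big)k .$$

The drain times $\lambda_t'$ do not depend on the tickets. Hence $\mathbb E\sum_t\lambda_t'\big(K_t-(1+7/q)k\big)\le0$.

**Movement.** Lemma C.1 also gives

$$N_j\le\hat N_j:=n+2q^3\sum_{t<T}|Z_{t+1,j}\triangle Z_{t,j}|.$$

By Lemma 5.2(c), $\mathbb E\hat N_j\le n+16q^4V_{(j-3)_+}$. We have $c'_{j+3}=q^{-8}c_j$ and $\sum_{j\le3}c_j'\le2q^{-8}c_0$. Lemma 5.1(a), applied to the first cascade, now yields

$$2\sum_jc_j'\,\mathbb E\hat N_j\le2B'+64q^{-4}\sum_jc_jV_j\le2B'+\frac{320}{q^3}(G+B)\le2B'+\frac{G+B}q .$$

The expected maximum in the lemma is therefore at most $(1+10/q)(G'+B')+2B'+(G+B)/q$. The claim follows from $1/q\le\varepsilon$ and $B'=B/q^{14}$. □

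### C.3 Proof of Theorem 5.4

Let $G_h$ and $B_h$ be the quantities $G$ and $B$ of cascade $h$. Cascade $0$ receives only zero vectors, so $G_0=0$. Set $\Delta=dB_0$. Since $q^{J-1}\le qn$ and $d=O(\delta^{-1}\log n)$,

$$\Delta\le4dn^3q^{14d+4}=n^{O(\log(L/\delta)/\delta)}.$$

**Running time.** Only the choice of $\lambda_t$ needs comment. As a function of drain time, the load is nonincreasing and $n$-Lipschitz, and it vanishes by time $cq^{3J}$. The admissible times therefore contain an interval of length $1/(qn)$. Bisection finds one in $O((d+J)\log q)$ steps.

**Part (a).** Write

$$C=\max_{\phi\in\mathcal E_L}\sum_tf_t(\phi(S_t)),\qquad A=\sum_tf_t(S_t),\qquad W_h=\mathbb E\sum_tH_{f_t}(y_t^h).$$

The rewards, the indices $h_t$, the samples $(R_t,g_t)$, and the cascades are jointly independent of the tickets. Also, $h_t$ is independent of $f_t$ and of the states before round $t$. Lemma 5.2(a) therefore gives

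$$\mathbb EA\ge(1-\varepsilon)\sum_h\pi_hW_h.\tag{5}$$

By the first inequality of Lemma 3.1,

$$C\le\sum_{t:h_t=d}f_t([n])+\sum_{t:h_t<d}f_t(R_t)+\sum_{h<d}\max_{\phi\in\mathcal E_L}\sum_{t:h_t=h}g_t\big(\phi(\Xi(y_t^h))\big).\tag{6}$$

Consider the first sum. The class $\mathcal E_L$ contains the constant maps, so $\sum_tf_t([n])\le\sum_i\sum_tf_t(\{i\})\le nC$. Moreover,

$$\pi_d=\frac{\varepsilon}{(1+\varepsilon)^{d+1}-1}\le\frac\varepsilon n .$$

The first sum in (6) thus has expectation at most $\varepsilon\,\mathbb EC$.

For the last sum, condition on everything except the tickets. Cascade $h+1$ receives $g_t$ when $h_t=h$, and zero otherwise. Applying Lemma 5.3 to each pair $(h,h+1)$ bounds the conditional expectation of this sum by

$$(1+11\varepsilon)\sum_{h\ge1}G_h+\Delta=(1+11\varepsilon)\sum_{t:h_t<d}\langle g_t,y_t^{h_t+1}\rangle+\Delta .$$

Now use the second inequality of Lemma 3.1, then $\pi_h=(1+\varepsilon)\pi_{h+1}$ and (5):

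$$(1-\varepsilon)\mathbb EC\le\frac{1+11\varepsilon}\gamma\sum_{h<d}\pi_hW_{h+1}+\Delta\le\frac{(1+11\varepsilon)(1+\varepsilon)}{\gamma(1-\varepsilon)}\,\mathbb EA+\Delta .$$

Rearranging gives

$$(\gamma-14\varepsilon)\,\mathbb EC\le\mathbb EA+\Delta.\tag{7}$$

Since $\alpha=\gamma-20\varepsilon$, part (a) follows.

**Part (b).** Put $Q=n\Delta/\varepsilon$. The restart times are deterministic, and each segment uses fresh randomness. Let $C_r,A_r\in[0,2Q]$ be the quantities $C,A$ for segment $r$. These pairs are independent, $C\le\sum_rC_r$, and $A=\sum_rA_r$.

Every segment except the last has $C_r\ge Q/n=\Delta/\varepsilon$. Summing (7) over segments therefore gives

$$(\gamma-15\varepsilon)\,\mathbb E\sum_rC_r\le\mathbb EA+\Delta .$$

A sum $X$ of independent variables in $[0,2Q]$ satisfies $\mathbb Ee^{\pm\varepsilon X/(2Q)}\le e^{(\pm\varepsilon+\varepsilon^2)\mathbb EX/(2Q)}$. Put $\xi=2Q\varepsilon^{-1}\log(2/p)$. By Markov's inequality, with probability at least $1-p$ we have both

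$$\sum_rC_r\le(1+\varepsilon)\,\mathbb E\sum_rC_r+\xi\qquad\text{and}\qquad A\ge(1-\varepsilon)\,\mathbb EA-\xi .$$

Since $\alpha(1+\varepsilon)\le(1-\varepsilon)(\gamma-15\varepsilon)$, it follows that $\alpha C-A\le\Delta+2\xi$.

**Part (c).** For the analysis only, draw one extra family of tickets, independent of the whole interaction. Let $\tilde S_t$ be the rounding of $y_t^{h_t}$ with this family. The proof of (7) used obliviousness only through the two independence statements preceding (5). Both hold for the extra tickets, so (7) holds for the sequence $(\tilde S_t)$.

For each $t$, the pairs $(f_t,S_t)$ and $(f_t,\tilde S_t)$ have the same law. Replacing $S_t$ by $\tilde S_t$ therefore changes neither $\mathbb Ef_t(S_t)$ nor $\mathbb Ef_t(\phi(S_t))$ for a fixed $\phi$, and the claim follows. □

## D Proof of the Lower Bound

Notation in this appendix is local. We use the inequality of McDiarmid (1989): if $Y$ is a function of $m$ independent variables and changing one of them changes $Y$ by at most $1$, then $\Pr[Y>\mathbb EY+x]\le e^{-2x^2/m}$.

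### D.1 Construction

Set

$$s=\lfloor n^{1/3}\rfloor,\quad k=s^2,\quad\tau=\lceil s^{3/4}\rceil,\quad b=2/\alpha,\quad d=\lfloor\tfrac15\log_bs\rfloor,\quad M=\min\{L-216,\lfloor\sqrt s\rfloor\}.$$

For large $n$ we have $M\ge2$, $dMs\le k$, and $M^d\ge n^{\kappa\log L}$ for some $\kappa=\kappa(\alpha)>0$.

Choose $s$ disjoint *parts* of $[n]$, where part $p$ has $p^2$ items. Take the complete $M$-ary tree of depth $d$ and identify its leaves, from left to right, with rounds. Each node is then an interval of rounds. The number of nodes is $N=e^{O(\log^2s)}$.

Give each non-root node $v$ an independent *code* $A_v$, formed by choosing one uniform item from each part independently. Let $v_h(t)$ be the node of depth $h$ that contains round $t$. The rewards are

$$f_t(S)=\frac1{2sb^d}\sum_{h=1}^db^h\,|S\cap A_{v_h(t)}|\in[0,1].$$

Only the first $T\le M^d$ rounds are played.

**Lemma D.1.** *For every learner, the following hold with probability $1-e^{-\Omega(\sqrt s)}$.*

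*(a) For every nonempty $D\subseteq[n]$, with $r=\lceil|D|^{1/3}\rceil$,*

$$\sum_v\big(|D\cap A_v|-\tau-3r\big)_+\le|D| .$$

*(b) For every $t\le T$, every non-root node $v$ starting at round $t$ or later satisfies $|S_t\cap A_v|\le\tau$.*

*Proof.* (a) Fix $r\ge1$ and a family $\mathcal F$ of $m\ge1$ non-root nodes. Let $\mu_x$ count the codes of $\mathcal F$ that contain item $x$, and put

$$Y=\sum_{x\text{ in parts }p>r}\big(\mu_x-1-m/r^2\big)_+ .$$

Each summand is at most $\mu_x(\mu_x-1)r^2/m$. Two distinct nodes choose the same item in part $p$ with probability $p^{-2}$. Hence $\mathbb EY\le mr^2\sum_{p>r}p^{-2}\le mr$.

Changing one of the $ms$ random choices changes $Y$ by at most $1$, so $\Pr[Y>mr+m\tau]\le e^{-2m\sqrt s}$. There are at most $N^m$ families of size $m$, and $Y=0$ for $r\ge s$. By a union bound, with probability $1-e^{-\Omega(\sqrt s)}$ we have $Y\le mr+m\tau$ for all $\mathcal F$ and $r$.

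Given $D$, let $\mathcal F$ consist of the nodes whose summand in (a) is positive; we may assume there is one. Treating the first $r$ parts separately and using $|D|\le r^3$, we get

$$\sum_{v\in\mathcal F}|D\cap A_v|\le mr+|D|\big(1+m/r^2\big)+Y\le|D|+m(3r+\tau).$$

This is the claimed inequality.

(b) The code $A_v$ has not affected any reward before round $t$, so it is independent of $S_t$. Put $r=\lceil k^{1/3}\rceil$. Given $S_t$, the expected overlap is at most $r+k/r^2=O(s^{2/3})$, which is at most $\tau/2$ for large $n$. The overlap therefore exceeds $\tau$ with probability at most $e^{-\sqrt s/2}$. Take a union bound over $t$ and $v$. □

### D.2 Proof of Theorem 6.1

Work on the event of Lemma D.1.

**The transformation.** Call a non-root node $v$ *active for $S$* if $|S\cap A_v|>\tau$ and $|S\cap A_u|\le\tau$ for every node $u$ that starts after $v$ ends. Let $\phi(S)$ consist of

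- the codes of all nodes of depth one; and
- for each node $v$ active for $S$ and each child $u$ of $v$, the items of $A_u$ in the first $(|S\cap A_v|-2\tau)_+$ parts.

At most one node of each depth is active, and leaves have no children. Hence $|\phi(S)|\le dMs\le k$.

**Expansion.** Let $|U|>k$, and let $\mathcal V$ be the set of nodes that are active for some $k$-subset of $U$. If $\mathcal V$ is empty, then $|\phi[U]|\le k$. Otherwise choose a node of $\mathcal V$ that ends first, say at round $t_0$, and a $k$-subset $S^\circ\subseteq U$ for which it is active. Put $D=U\setminus S^\circ$ and $r=\lceil|D|^{1/3}\rceil$.

Each node of $\mathcal V$ either contains $t_0$ or starts after $t_0$. The nodes containing $t_0$ lie on one path. Together with the depth-one codes, they contribute at most $dMs\le k$ items to $\phi[U]$.

A node $v$ starting after $t_0$ has $|S^\circ\cap A_v|\le\tau$. Thus every $S\subseteq U$ satisfies $|S\cap A_v|-2\tau\le|D\cap A_v|-\tau$. Outside the first $3r$ parts, such a node contributes at most $M(|D\cap A_v|-\tau-3r)_+$ items to $\phi[U]$. The first $3r$ parts contain at most $(3r)^3\le216|D|$ items in total. By Lemma D.1(a),

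$$|\phi[U]|\le k+(216+M)|D|\le k+L(|U|-k).$$

Hence $\phi\in\mathcal E_L$.

**Regret.** Fix $t$ and write $o_h=|S_t\cap A_{v_h(t)}|$. By Lemma D.1(b), $o_d\le\tau$, and $v_h(t)$ is active for $S_t$ whenever $o_h>\tau$. So $\phi(S_t)$ contains $A_{v_1(t)}$, and it contains at least $o_h-2\tau$ items of $A_{v_{h+1}(t)}$ for each $1\le h<d$. Using $\alpha b=2$,

$$2sb^d\big(\alpha f_t(\phi(S_t))-f_t(S_t)\big)\ge2s+\sum_{h=1}^{d-1}b^h\big(2(o_h-2\tau)-o_h\big)-b^d\tau\ge2s-5\tau b^d\ge s .$$

The last step holds for large $n$ because $b^d\le s^{1/5}$. Every round therefore contributes at least $\frac12n^{-1/15}$ to the regret.

Outside the event of Lemma D.1, the regret is at least $-T$. For large $n$, its expectation is thus at least $T/n^{1/10}$. By averaging, some fixed choice of the codes achieves this bound. □

### D.3 Proof of Corollary 6.2

Let the rewards be linear and nonnegative, and let $\phi:\mathcal X\to\mathcal X$ be arbitrary. Padding its outputs only increases its reward, so assume that they all have size $k$.

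For each $k$-set $S$, match $S\setminus\phi(S)$ with $\phi(S)\setminus S$. For $i\ne j$, let $\phi_{ij}$ trade $i$ for $j$ on those $k$-sets whose matching contains $(i,j)$, and fix all other sets. Let $\phi_0$ agree with $\phi$ on sets of size less than $k$, and fix all $k$-sets. The maps $\phi_{ij}$ lie in $\mathcal E_2$ by Section 4.2, and $\phi_0$ does because $\phi_0[U]=U$.

By linearity, the gain of $\phi$ is the sum of the gains of these at most $n^2$ maps. Hence $\mathcal R_1^{\mathcal E_n}\le n^2\,\mathcal R_1^{\mathcal E_2}$. Theorem 6.1 with $L=n$ completes the proof. □
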